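# Linear formulations of bounded imbalance network flow: the base 2 is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded imbalance network flow problem asks for a cheapest integer flow whose total deviation from the prescribed supplies is within a budget. Trying all roundings of the $\kappa$ fractional supplies gives a linear formulation whose size is $2^\kappa$ times a linear function of the network size. We prove, with no complexity assumption, that the base 2 cannot be lowered for formulations that are independent of the costs. For every $\varepsilon>0$ and all large $\kappa$, there is an instance with at most $2^{\varepsilon\kappa}$ nodes for which the convex hull of the feasible flows has extension complexity at least $2^{(1-\varepsilon)\kappa}$. Consequently, polynomial size mixed-binary formulations need $(1-o(1))\kappa$ binary variables in the worst case, and this is tight.

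*Keywords:* Network flow; Fractional supplies; Bounded total imbalance; Extension complexity

## 1. Introduction

This paper concerns integer flows in networks in which some supplies are fractional. Such supplies cannot be met exactly. Hochbaum, Levin and Rao [8], motivated by covariate balancing, introduced the problem BI-MCNF of finding a cheapest integer flow whose total imbalance is within a given budget. They proved that it is NP-hard. They also showed that it reduces to $2^\kappa$ ordinary flow problems, one for each way of rounding the $\kappa$ fractional supplies.

The feasible regions of these $2^\kappa$ problems do not depend on the costs, and they can be merged into a single linear program. We ask how far this construction can be improved. One could hope to treat many roundings in one subproblem, or to replace the enumeration by a flow in the state graph of a dynamic program.

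For the instances in the hardness proof of [8] a large saving is possible. They are stars, and their feasible flows are the solutions of a knapsack problem with a cardinality constraint. The meet-in-the-middle method [9] represents these solutions as paths in an acyclic graph of size $O(2^{\kappa/2})$, so they have linear formulations of that size.

Known lower bounds show only that some exponential dependence is needed. Pelleriti and Pokutta [13] construct knapsack polytopes whose extension complexity is exponential in the number of items. Through the stars of [8] this gives a bound of $2^{c\kappa}$ for some $c>0$, but stars cannot give $c>1/2$. The bounds of Rothvoss [16] for perfect matching, and of Jia, Svensson and Yuan [10] for bipartite matching with one side constraint, also leave the base of the exponential open. Lower bounds on the number of general integer variables in formulations of other problems appear in [2,18].

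Our main result is that the base is exactly 2: there is no $c<2$ such that every instance has a linear formulation of size $c^\kappa$ times a polynomial in the input size. This holds already for bipartite networks with unit capacities and supplies whose common denominator is linear in the number of nodes. The hard networks have up to $2^{\varepsilon\kappa}$ nodes, for arbitrarily small $\varepsilon>0$. The result concerns formulations that must be correct for all costs. It does not bound the running time of algorithms that use the costs to guide their search.

We now give the definitions. An instance consists of a directed graph $G=(V,A)$, finite integer capacity bounds $l\le u$, rational supplies $b(v)$, of which $\kappa$ are not integers, and a budget $B$. Write $\operatorname{net}_x(v)$ for the outflow minus the inflow of $x$ at $v$. BI-MCNF minimizes a linear cost over the polytope

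$$P=\operatorname{conv}\Big\{x\in\mathbb Z^A:\ l\le x\le u,\ \sum_{v\in V}|\operatorname{net}_x(v)-b(v)|\le B\Big\}.$$

A *linear formulation* of $P$ is a linear system, in $x$ and auxiliary variables, whose projection on $x$ is $P$. Its *size* is the number of inequalities. The smallest size is the *extension complexity* $\operatorname{xc}(P)$. In a *mixed-binary formulation* some variables are restricted to $\{0,1\}$, and $P$ is the convex hull of the projection.

**Paper overview.** Subsection 1.1 outlines the proof. Section 2 derives the upper bounds from the method of [8]. Section 3 constructs the costs used in the lower bound. Section 4 proves two lemmas on large families, one of roundings and one of matchings. Section 5 defines the hard instances and proves the main theorem.

**Notation.** We let $[k]=\{1,\dots,k\}$, and $\mathbf 1_\ell$ denotes a unit vector. Logarithms are binary and $\mathsf H$ is Shannon entropy. The *density* of a subset of a finite set is the fraction of the elements that it contains.

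### 1.1. Outline of the lower bound

We use the following form of the rectangle covering bound of Yannakakis [19].

**Fact 1.1.** *A polytope $F$ has $\operatorname{xc}(F)+1$ sets of vertices with the following property. Whenever a valid inequality is strict at a vertex, that vertex belongs to one of the sets on which the inequality is strict throughout.*

To see this, lift each vertex to a smallest formulation. Take, for each inequality of the formulation, the vertices whose lifts satisfy it strictly, and add the set of all vertices. The property follows from Farkas' lemma.

These sets act as certificates that a flow is not optimal. We construct costs for which such certificates are hard to give. As in [10], the nodes receive labels and the cost of an arc depends on the labels of its ends. Our costs have two features. First, any few arcs of a certain suboptimal flow are consistent with optimality, so naming them certifies nothing. Second, optimal flows are so plentiful that a certificate must almost determine the rounding.

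## 2. Formulations obtained by guessing

A *rounding* is a vector $b'$ with $b'(v)\in\{\lfloor b(v)\rfloor,\lceil b(v)\rceil\}$ for all $v$. The imbalance of an integer flow $x$ is the minimum over roundings of $\|b-b'\|_1+\|\operatorname{net}_x-b'\|_1$. The entries of $\operatorname{net}_x$ sum to zero. Hence an integer flow is feasible exactly when the following system has a solution for some rounding $b'$ and some integer $k$:

$$\operatorname{net}_x-b'=e^+-e^-,\qquad \sum_v e^+_v\le k,\qquad e^+,e^-\ge0,\qquad l\le x\le u, \tag{2.1a}$$

$$2k+\sum_v b'(v)+\|b-b'\|_1\le B. \tag{2.1b}$$

For fixed $b'$ and $k$, system (2.1a) is a network flow system with integer data, as in [8, Section 3.2], so it defines an integral polytope. For each $b'$ it suffices to use the largest $k$ allowed by (2.1b). Thus $P$ is the convex hull of the projections of $2^\kappa$ flow polytopes. We combine them using the bound of Balas [1] for polytopes $P_i$:

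$$\operatorname{xc}\Big(\operatorname{conv}\bigcup_iP_i\Big)\le\sum_i(\operatorname{xc}(P_i)+1). \tag{2.2}$$

Moreover, $b'$ and $\|b-b'\|_1$ are affine functions of $\kappa$ binary variables, and the relevant values of $k$ lie among $\kappa+1$ consecutive integers. This gives the following upper bounds.

**Theorem 2.1.** *Every instance satisfies $\operatorname{xc}(P)=O(2^\kappa(|V|+|A|))$. It also has a mixed-binary formulation of size $O(|V|+|A|)$ with $\kappa+\lceil\log(\kappa+1)\rceil$ binary variables.*

## 3. Costs on a finite set of labels

Fix integers $d\ge1$ and $K\ge2$, and a number $\delta\in(0,1)$. Put

$$m=d+3,\qquad M=2d+3,$$

and let $j$ be the least integer with $2^{j-2}>2M$. Let $U$ be a large integer. Asymptotic notation in this section refers to $U\to\infty$.

The set of *points* is $\mathcal Z=([K]\times[U])^j$. A *line* is obtained by fixing all but one of the $j$ coordinates, and a *hyperplane* by fixing one. Let $\Lambda$ be the group of vectors in $\mathbb Z^{\mathcal Z}$ that sum to zero on every line.

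A *box* is a product of $j$ two-element sets. *Its hyperplanes* are the $2j$ hyperplanes that meet it. A *signed box* is a box $\Pi$ together with one of the two vectors $\chi_\Pi\in\Lambda$ that alternate between $1$ and $-1$ on its corners and vanish elsewhere.

Two simple facts will be used, also for restrictions to hyperplanes and their intersections. A nonzero vector with zero line sums in dimension $k$ has at least $2^k$ nonzero entries, by induction on $k$. If it is supported on a box, then it is a multiple of the alternating vector of that box.

### 3.1. A coloring and a sparse family of rings

For $p\in[K]^j$, the *cell* of $p$ is $\prod_i(\{p_i\}\times[U])$, which we identify with $[U]^j$. For two points of a cell let $\operatorname{box}(\ell,\ell')=\prod_i\{\ell_i,\ell'_i\}$. A *random box* is obtained from independent uniform $\ell,\ell'$. It is degenerate, meaning that $\ell_i=\ell_i'$ for some $i$, with probability $o(1)$. By $j$ applications of the Cauchy–Schwarz inequality, a set of density $\rho$ contains a random box with probability at least $\rho^{2^j}$.

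**Lemma 3.1.** *Let $\Theta=\lceil8/\delta\rceil$. There is $c>0$ such that, for all large $U$, some coloring $[U]^j\to[\Theta]$ has the following property. For each set $T$ of density at least $\delta$ there are colors $a\ne a'$ such that a random box has each of the following types with probability at least $c$:*

*(i) it is nondegenerate, lies in $T$, and has all corners of color $a$;*

*(ii) it is nondegenerate, lies in $T$, and has one corner of color $a'$ and all others of color $a$.*

**Proof.** Let $\beta=(\delta/4\Theta)^{2^j}$ and $D=\lceil4/\beta\rceil$. A *predictor* consists of points $\ell^1,\dots,\ell^D$ and a partial coloring of the hyperplanes through them. Given $\ell$, it looks for the first $k$ such that $\operatorname{box}(\ell,\ell^k)$ is nondegenerate and all its corners other than $\ell$ have the same color in the partial coloring. If there is such a $k$, it predicts that color for $\ell$.

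There are at most $U^{jD}(\Theta+1)^{jDU^{j-1}}=\exp(o(U^j))$ predictors. A uniformly random coloring agrees with a fixed predictor on more than $\delta U^j/4$ points with probability $\exp(-\Omega(U^j))$. Fix a coloring for which this happens for no predictor.

Now let $T$ be given. Call $\ell\in T$ *poor* if, for uniform $\ell'$, the set $\operatorname{box}(\ell,\ell')$ is monochromatic and contained in $T$ with probability less than $\beta$. If the poor points of one color have density $\rho$, then $\rho^{2^j}\le\beta$. So all poor points together have density at most $\delta/4$.

Form a predictor from independent uniform $\ell^1,\dots,\ell^D$, using the true colors of the points of $T$ on their hyperplanes. A point of $T$ that is not poor receives a prediction with probability at least $1-(1-\beta/2)^D\ge2/3$. Hence the points of $T$ that receive a wrong prediction have expected density at least $\delta/2-\delta/4$.

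A wrong prediction exhibits a box of type (ii) with exceptional corner $\ell$. So, for some $a\ne a'$, a random box has this form with probability at least $c_1=\delta/(4D\Theta^2)$. The points of $T$ of color $a$ then have density at least $c_1$, and type (i) has probability at least $c_1^{2^j}-o(1)$. □

Use this coloring in every cell. Define the *height* $\theta(\ell)$ of a point to be $2^{j-1}(2m+1)$ times its color. Put $\theta_{\max}=2^{j-1}(2m+1)\Theta$ and $R=2M\theta_{\max}$. These two numbers do not depend on $U$.

A *ring* $X$ is a cyclic sequence of $r\ge2m$ signed boxes $\Pi_1,\dots,\Pi_r$, whose $2jr$ hyperplanes are distinct, with the following additional structure.

* The positive corners of each box are matched to the negative corners of the next box. The resulting ordered pairs are the *links*.
* Exactly $m$ links are *open*, and no box meets two of them. The other links are *closed*, and each joins points of equal height.
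* The *ring vector* $v_X=\sum_k\chi_{\Pi_k}$ satisfies $\langle\theta,v_X\rangle=2^{j-1}(r+1)$.

The next lemma uses sampling and deletion, as in the construction of sparse hypergraphs of large chromatic number [3].

**Lemma 3.2.** *For large $U$ there is a family $\mathcal R$ of rings such that:*

*(a) every subset of density at least $\delta$ of a cell contains all the boxes of some ring of $\mathcal R$;*

*(b) every nonempty subfamily of at most $R$ rings has a member that shares fewer than $2j$ of its hyperplanes with the other members.*

**Proof.** For each cell and each $r\le(2m+1)\Theta$, sample $c'U^j$ sequences of $r$ random boxes, all independently. Here $c'$ is a large constant.

Let $T$ be a set as in (a), with colors $a,a'$ from Lemma 3.1, and take $r=(2m+1)|a-a'|-1\ge2m$. With probability at least $c^r/2$, a sequence of this length in the cell of $T$ has distinct hyperplanes, a first box of type (ii), and all other boxes of type (i).

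Such a sequence can be made into a ring. Sign the first box so that $\langle\theta,\chi_{\Pi_1}\rangle=2^{j-1}(r+1)$, and choose the other signs and the links arbitrarily. Open the link at the exceptional corner, and open $m-1$ more links between disjoint consecutive pairs of the remaining boxes.

There are at most $K^j2^{U^j}$ sets $T$. By the Chernoff bound, if $c'$ is large, then with probability $1-o(1)$ each of them contains at least $U^j$ such sequences.

Call a set of $k\le R$ sampled sequences *crowded* if its number of hyperplanes, counted with multiplicity, exceeds the number of distinct ones by at least $jk$. A given set is crowded with probability $O(U^{-jk})$, and there are $O(U^{jk})$ sets of size $k$. So the expected number of crowded sets is $O(1)$. Delete one sequence from each, and turn each remaining sequence into a ring if this is possible. With probability $1-o(1)$, property (a) still holds.

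For (b), consider $k\le R$ remaining rings. A hyperplane that belongs to $t\ge2$ of them contributes $t-1\ge t/2$ to the excess. Hence there are fewer than $2jk$ incidences between these rings and their shared hyperplanes. □

### 3.2. The costs and their minimum

Fix $U$ and $\mathcal R$. The set of *labels* is $\mathcal L=\mathcal Z\cup\{s,t\}$. For points $\ell,\ell'$ define

$$\gamma(s,t)=0,\qquad\gamma(s,\ell)=1+\theta(\ell),\qquad\gamma(\ell,t)=1-\theta(\ell),$$

and let $\gamma(\ell,\ell')=1$ if $(\ell,\ell')$ is a closed link of a ring of $\mathcal R$. Pairs of equal labels cost zero. All other pairs are *expensive* and cost $(M+1)\theta_{\max}$.

A *label flow* is a nonnegative integer flow $z$ on the ordered pairs of distinct labels, with net outflow $M$ at $s$ and $-M$ at $t$. Its *displacement* is its vector of net outflows on $\mathcal Z$. Put

$$\gamma^*=m-2^{j-1}<0.$$

**Lemma 3.3.** *(a) For each $X\in\mathcal R$ there is a label flow $z_X$ with displacement $v_X$, cost $\gamma^*$, and $z_X(s,t)=d$.*

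*(b) Every label flow whose displacement belongs to $\Lambda$ costs at least $\gamma^*$.*

**Proof.** For (a), send one unit on each closed link of $X$. For each open link $(\ell,\ell')$, send one unit on $(\ell,t)$ and one on $(s,\ell')$. Send the remaining $M-m=d$ units on $(s,t)$. The cost is

$$(2^{j-1}r-m)+2m-\langle\theta,v_X\rangle=\gamma^*. \tag{3.1}$$

For (b), suppose that $z$ has displacement in $\Lambda$ and costs less than $\gamma^*$. If it sends $k\ge1$ units on expensive pairs, then at most $M+k$ units enter $t$. Its cost is then at least $k(M+1)\theta_{\max}-(M+k)\theta_{\max}\ge0$. So it uses no expensive pair.

Put $\tau_0(\ell)=z(\ell,t)-z(s,\ell)$, so that $\|\tau_0\|_1\le2M$. Assign the flow on each pair of points to one ring that has the pair as a closed link. Write $z_e$ for the flow assigned to a link $e$, with $z_e=0$ for open links. Then

$$\operatorname{cost}(z)\ge\|\tau_0\|_1-\langle\theta,\tau_0\rangle+\sum_ez_e. \tag{3.2}$$

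Since the cost is negative, at most $R$ rings carry flow. Let $w_X$ be the net outflow vector of the flow assigned to $X$. It satisfies $\langle\theta,w_X\rangle=0$.

We remove the rings that carry flow one at a time. Starting from $\tau=\tau_0$, we maintain an integer vector $\tau$ such that

$$w:=\tau+\sum_{X\text{ remaining}}w_X\in\Lambda,\qquad\|\tau\|_1\le\|\tau_0\|_1 .$$

*Choosing a ring.* Apply Lemma 3.2(b) to the remaining rings, and let $X$ be the ring it provides. Call a hyperplane of $X$ *private* if it belongs to no other remaining ring. Call a box of $X$ *clean* if more than $j$ of its hyperplanes are private. At most one box of $X$ is not clean.

Let $E$ be a private hyperplane of a box $\Pi$ of $X$. On $E$, the support of $w$ lies in $\Pi\cup\operatorname{supp}\tau$. Suppose that it contains a point outside $\Pi$. That point lies on a hyperplane $E'$ that misses $\Pi$. The restriction of $w$ to $E\cap E'$ is then nonzero, has zero line sums, and has at most $2M<2^{j-2}$ nonzero entries, which is impossible. So on $E$ the vector $w$ is a multiple of $\chi_\Pi$.

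A clean box has two parallel private hyperplanes, and a third one that crosses both. Therefore no other remaining ring meets it, and on it we have $\tau+w_X=w=\lambda_\Pi\chi_\Pi$ for some number $\lambda_\Pi$.

Two consecutive clean boxes are joined by $2^{j-1}>2M$ links. One of them, say $e$, has both ends outside $\operatorname{supp}\tau$, and so both boxes have $\lambda_\Pi=z_e$. Thus all clean boxes of $X$ share one integer value $\lambda_X\ge0$, and

$$|\tau(\ell)|=|z_e-\lambda_X|\quad\text{whenever }\ell\text{ is an end of the link }e\text{ in a clean box.} \tag{3.3}$$

*Removing the ring.* Remove $X$ and replace $\tau$ by $\tau+w_X-\lambda_Xv_X$. This keeps $w$ in $\Lambda$. It changes $\tau$ by $\pm(z_e-\lambda_X)$ at the two ends of each link $e$, and makes $\tau$ zero on the clean boxes. Every link has an end in a clean box, and at least $m-1$ open links have both ends in clean boxes. By (3.3), $\|\tau\|_1$ decreases by at least $2\lambda_X(m-1)$.

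*The cost.* When all rings have been removed, $\tau\in\Lambda$ and $\|\tau\|_1<2^j$, so $\tau=0$. It follows that

$$\langle\theta,\tau_0\rangle=\sum_X\lambda_X\langle\theta,v_X\rangle,\qquad\sum_X\lambda_X\le\frac M{m-1}<2 .$$

If all $\lambda_X$ vanish, then (3.2) gives a nonnegative cost. Otherwise exactly one ring $X$ has $\lambda_X=1$. Let $\xi=1$ if $X$ had a box that was not clean when it was removed, and $\xi=0$ otherwise. By (3.3),

$$\|\tau_0\|_1\ge2m-\xi+\sum_{e\text{ closed in }X}|z_e-1| .$$

If $\xi=1$, then another ring carries at least one unit of flow. Also $|z_e-1|+z_e\ge1$ for every closed link of $X$. Hence the right side of (3.2) is at least the left side of (3.1), a contradiction. □

### 3.3. Grids

A *grid* is an array $y\in\mathcal Y=[U]^{j\times K}$. It maps each $p\in[K]^j$ to the point

$$y[p]=\big((p_1,y_{1,p_1}),\dots,(p_j,y_{j,p_j})\big).$$

For an integer vector $\alpha$ on $[K]^j$ put $y(\alpha)=\sum_p\alpha(p)\mathbf 1_{y[p]}$. If $\alpha$ sums to zero on every axis-parallel line of $[K]^j$, then $y(\alpha)\in\Lambda$.

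**Lemma 3.4.** *Let $\alpha$ have an entry equal to $1$, and let $T\subseteq\mathcal Y$ have density at least $\delta$. Then there are distinct grids $y_1^+,y_1^-,\dots,y_k^+,y_k^-\in T$ and a ring $X\in\mathcal R$ with $\sum_i\big(y_i^+(\alpha)-y_i^-(\alpha)\big)=v_X$.*

**Proof.** Let $\alpha(p)=1$. By averaging, we can fix all entries of $y$ other than $y_{1,p_1},\dots,y_{j,p_j}$ so that at least a $\delta$ fraction of the completions lie in $T$. The map $y\mapsto y[p]$ identifies the completions with the cell of $p$. Lemma 3.2(a) gives a ring $X$ whose corners correspond to grids of $T$. Let the $y_i^+$ correspond to its positive corners and the $y_i^-$ to its negative corners.

Position $p$ contributes $v_X$ to the sum. For $p'\ne p$, the point $y[p']$ does not depend on at least one of the $j$ free entries. So the contribution of $p'$ cancels within each box. □

## 4. Large families of roundings and of matchings

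We now choose the constants. Fix $\varepsilon\in(0,1/2)$, and put $C=\lceil2/\varepsilon\rceil+1$ and $d=8C^2$. This determines $M$ and $j$. Choose $K\ge2$ with $(K+1)^{j/K}\le2^\varepsilon$.

Partition the $0/1$ vectors on $[K]^j$ according to their $jK^{j-1}$ line sums, and let $\mathcal S$ be a largest class. Then

$$Q:=|\mathcal S|\ge2^{(1-\varepsilon)K^j}. \tag{4.1}$$

Apply Section 3 with $\delta=Q^{-12/\varepsilon^2}$, and let $L=|\mathcal L|$. All these objects depend only on $\varepsilon$, and are treated as constants from now on.

### 4.1. Roundings and grids

For $S\in\mathcal S^n$ and $y\in\mathcal Y^n$ define the *histogram* $h(S,y)=\sum_{i=1}^ny_i(S_i)$. Let $h_0$ be its most frequent value. Call $(S,y)$ a *base pair* if $h(S,y)=h_0$, and a *ring pair* if $h(S,y)=h_0+v_X$ for some $X\in\mathcal R$. The number of base pairs is at least

$$Q^n|\mathcal Y|^n(n+1)^{-L}. \tag{4.2}$$

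The next lemma is a forbidden intersection statement in the spirit of [6]. Its proof divides the coordinates between the two sides, as in [15], and removes correlations by conditioning on random coordinates, as in [12,14].

**Lemma 4.1.** *For large $n$, every product set $\mathcal A\times\mathcal B\subseteq\mathcal S^n\times\mathcal Y^n$ with at least $Q^{\varepsilon n}|\mathcal Y|^n$ base pairs contains a ring pair.*

**Proof.** Suppose that it contains none. Let $(S,Y)$ be a uniformly random base pair of $\mathcal A\times\mathcal B$, and put $q=\log Q\ge1$. Then

$$\mathsf H(S\mid Y)\ge\varepsilon nq,\qquad\mathsf H(Y\mid S)\ge n\log|\mathcal Y|-nq .$$

*Choosing a window.* Let $\sigma$ be an independent uniform ordering of $[n]$, and define

$$a_k=\mathsf H(S_{\sigma(k)}\mid\sigma,Y,S_{\sigma(1)},\dots,S_{\sigma(k-1)}),\qquad b_k=\mathsf H(Y_{\sigma(k)}\mid\sigma,S,Y_{\sigma(k+1)},\dots,Y_{\sigma(n)}).$$

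By symmetry, and since conditioning does not increase entropy, $a_k$ is nonincreasing and $b_k$ is nondecreasing. Their sums are $\mathsf H(S\mid Y)$ and $\mathsf H(Y\mid S)$. Also $a_k\le q$ and $b_k\le\log|\mathcal Y|$. Therefore

$$a_k\ge\varepsilon q/2,\qquad b_k\ge\log|\mathcal Y|-4q/\varepsilon\qquad\text{for }\varepsilon n/4\le k\le\varepsilon n/2. \tag{4.3}$$

Put $c_0=Q^22^{|\mathcal Y|}|\mathcal Y|$ and $\nu=c_0+1$. By monotonicity, the range in (4.3) contains $\nu$ consecutive indices over which both sequences vary by $O(1/n)$. Let $J$ be their image under $\sigma$. Let $I$ and $I'$ be the images of the earlier and the later indices. Put

$$W=(\sigma,Y,S_I),\qquad W'=(\sigma,S,Y_{I'}).$$

By symmetry, the entropy of each coordinate of $S_J$ given $W$ equals the first value of $a_k$ in the window. The sum of these entropies thus exceeds $\mathsf H(S_J\mid W)$ by $O(1/n)$. By Pinsker's inequality, the law of $S_J$ given $W$ is at expected total variation distance $O(n^{-1/2})$ from the product of its marginals. The same holds for $Y_J$ given $W'$.

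For $i\in J$, let $\mathcal S_i$ be the set of values of $S_i$ that have probability at least $1/\log n$ given $W$. Define $\mathcal Y_i$ from $Y_i$ and $W'$ in the same way. Since $\nu$ is constant, the following event $\mathcal G$ has probability $1-o(1)$:

* $S_i\in\mathcal S_i$ and $Y_i\in\mathcal Y_i$ for every $i\in J$;
* every element of $\prod_{i\in J}\mathcal S_i$ is a possible value of $S_J$ given $W$;
* every element of $\prod_{i\in J}\mathcal Y_i$ is a possible value of $Y_J$ given $W'$.

*Changing both sides.* Suppose that $\mathcal G$ occurs. Then there is a base pair $(S',Y)$ in $\mathcal A\times\mathcal B$ with $S'_I=S_I$ and with any prescribed $S'_J\in\prod\mathcal S_i$. Likewise there is a base pair $(S,Y')$ in $\mathcal A\times\mathcal B$ with $Y'_{I'}=Y_{I'}$ and with any prescribed $Y'_J\in\prod\mathcal Y_i$. Expanding $h(S',Y')-h(S',Y)-h(S,Y')+h(S,Y)$ gives

$$h(S',Y')-h_0=\sum_{i\in J}\big(Y'_i(S'_i-S_i)-Y_i(S'_i-S_i)\big). \tag{4.4}$$

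For distinct $\alpha,\alpha'\in\mathcal S$ and for $Z\subseteq\mathcal Y$, define

$$T(\alpha,\alpha',Z)=\{Y_i:\ i\in J,\ S_i=\alpha,\ \alpha'\in\mathcal S_i,\ \mathcal Y_i=Z\}\subseteq Z .$$

We claim that each of these sets has density less than $\delta$ in $\mathcal Y$. Otherwise apply Lemma 3.4 to it and to $\alpha'-\alpha$. This vector has an entry $1$, because $\alpha$ and $\alpha'$ have equally many ones. For each resulting grid $y_k^-$, choose an index $i$ that witnesses its membership in the set, and prescribe $S'_i=\alpha'$ and $Y'_i=y_k^+$. These indices are distinct. Leave the rest of $J$ unchanged. By (4.4), $(S',Y')$ is a ring pair in $\mathcal A\times\mathcal B$, contrary to our assumption.

*Counting bits.* Let $\varphi$ be the expectation of the number of $i\in J$ with $|\mathcal S_i|\ge2$, this number being taken as zero outside $\mathcal G$. On $\mathcal G$, the other coordinates of $S_J$ are determined by $W$. Thus $\mathsf H(S_J\mid W)\le q\varphi+o(1)$, and (4.3) gives $\varphi\ge\varepsilon\nu/2-o(1)$.

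On $\mathcal G$, we describe $Y_J$ given $W'$ as follows. List all the sets $T(\alpha,\alpha',Z)$, using at most $c_0$ bits. For each $i\in J$, name an element $\alpha'_i$ of $\mathcal S_i\setminus\{S_i\}$, or name $S_i$ if there is none. Note that $W'$ determines $S_i$ and $\mathcal Y_i$. So whenever $|\mathcal S_i|\ge2$, the value $Y_i$ lies in the known set $T(S_i,\alpha_i',\mathcal Y_i)$, which has size less than $\delta|\mathcal Y|$. Hence

$$\mathsf H(Y_J\mid W')\le c_0+\nu q+\nu\log|\mathcal Y|-\varphi\log(1/\delta)+o(1).$$

We have $\log(1/\delta)=12q/\varepsilon^2$. Comparison with (4.3) gives $6\nu q/\varepsilon\le c_0+5\nu q/\varepsilon+o(1)$. This is false for large $n$, since $\nu=c_0+1$. □

### 4.2. Spread families of matchings

Put $\eta=1/(8C)$. Call a family $\mathcal D$ of perfect matchings of $K_{N,N}$ *spread* if $|\mathcal D|\ge N!/N^C$ and, for every $k$, each set of $k$ edges is contained in at most a fraction $N^{-(1-\eta)k}$ of its members.

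Let $f,g$ be labelings of the two sides by $\mathcal L$. Suppose that each label is used equally often on the two sides, and at least $N/(2L)$ times. Such a pair is *bad* for $\mathcal D$ if no member of $\mathcal D$ joins only equal labels.

The next lemma follows the approach to global families of permutations in [4], but needs only weak estimates, which we prove directly. We use standard facts on representations of the symmetric group [17], and the following result.

**Fact 4.2** ([5, Theorems 1 and 2]). *Let $\Omega$ be the set of labelings of $[N]$ with $L$ prescribed label counts, each at least $N/(2L)$, with the uniform measure. Let $\Delta$ be the identity minus the operator that averages over a uniformly random transposition. For each $q\ge2$ there is $t=O_{q,L}(N)$ such that $\|e^{-t\Delta}\phi\|_q\le\|\phi\|_2$ for all $\phi:\Omega\to\mathbb R$.*

**Lemma 4.3.** *For every constant $E$ and all large $N$, a spread family has at most $L^{2N}N^{-E}$ bad pairs.*

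**Proof.** Identify matchings with permutations, and let $\pi$ be uniform in $\mathcal D$. For a partition $\lambda$ of $N$ with at most $L$ rows, let $\omega_\lambda$ be the squared Frobenius norm of the expectation of $\pi$ in the irreducible orthogonal representation $\lambda$. The *level* of $\lambda$ is $N-\lambda_1$.

*High levels.* Plancherel's identity gives $\sum_\lambda\omega_\lambda\dim\lambda\le N!/|\mathcal D|\le N^C$. Fix $k$. A diagram of level at least $k$ contains a diagram that consists of its first row and $k$ more cells. We obtain standard tableaux of the latter by placing $1,\dots,k$ at the start of the first row and any $k$ of the other numbers below that row. So $\dim\lambda\ge\binom{\lambda_1}{k}=\Omega(N^k)$, and

$$\sum_{\text{level}\,\ge k}\omega_\lambda=O(N^{C-k}). \tag{4.5}$$

*Low levels.* Write $(N)_k=N!/(N-k)!$. For ordered $C$-tuples $\alpha,\beta$ of distinct elements, let $p_{\alpha\beta}=\Pr[\pi(\alpha)=\beta]$, and put $p_0=1/(N)_C$. Every representation of level at most $C$ occurs in the action on these tuples. Hence

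$$\sum_{1\le\text{level}\le C}\omega_\lambda\le\sum_{\alpha,\beta}(p_{\alpha\beta}-p_0)^2\le4N^{-(1-\eta)C}\sum_\alpha\big(\log(N)_C-\mathsf H(\pi(\alpha))\big). \tag{4.6}$$

The second inequality uses $p_{\alpha\beta},p_0\le N^{-(1-\eta)C}$, and the fact that $\sum_\beta(\sqrt{p_{\alpha\beta}}-\sqrt{p_0})^2$ is at most the relative entropy.

Take any $k=\lfloor\sqrt N\rfloor$ disjoint tuples. Each joint value of their images has probability at most $N^C/(N)_{kC}$. So their joint entropy is at least $kC\log N-O(\log N)$, and their terms in the last sum of (4.6) add up to $O(\log N)$. Averaging over the choice of tuples shows that the average term is $O(N^{-1/2}\log N)$. Thus (4.6) is $O(N^{1/8-1/2}\log N)$. Together with (4.5) for $k=C+1$, this gives

$$\sum_{\text{level}\,\ge1}\omega_\lambda=O(N^{-1/4}). \tag{4.7}$$

*Positivity.* Fix the label counts, let $\Omega$ be as in Fact 4.2, and define $\Phi(f,g)=|\Omega|\Pr[g\circ\pi=f]$ on $\Omega^2$. The bad pairs are the zeros of $\Phi$. This function is the kernel of the expected action of $\pi$ on $\mathbb R^\Omega$. So it is an orthogonal sum of parts $\Phi_\lambda$, where $\|\Phi_\lambda\|_2^2$ is $\omega_\lambda$ times the multiplicity of $\lambda$ in $\mathbb R^\Omega$.

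By Young's rule, only diagrams with at most $L$ rows occur. One of level $k$ has multiplicity at most $(k+1)^{L^2}$, since a semistandard tableau with given content is determined by the label counts in its lower rows.

Fix a large constant $D$ and write $\Phi=1+\Phi_1+\Phi_2$, where $\Phi_1$ collects levels $1,\dots,D$. By (4.7) and (4.5),

$$\|\Phi_1\|_2^2=O(N^{-1/4}),\qquad\|\Phi_2\|_2^2=O(N^{L^2+C-D}).$$

Let $\mathcal V\subseteq\mathbb R^\Omega$ be the sum of the components of level at most $D$. These representations occur in the action on $D$-tuples, and a random transposition moves a given tuple with probability at most $2D/N$. So the eigenvalues of $\Delta$ on $\mathcal V$ are at most $4D/N$. Fact 4.2 then gives $\|\phi\|_q=O(\|\phi\|_2)$ on $\mathcal V$, for each fixed $q\ge2$.

Applying this in each variable, with Minkowski's inequality to exchange the norms, gives the same estimate on $\mathcal V\otimes\mathcal V$. This space contains $\Phi_1$. Therefore

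$$\Pr[\Phi=0]\le\Pr[|\Phi_1|\ge\tfrac12]+\Pr[|\Phi_2|\ge\tfrac12]=O(N^{-q/8})+O(N^{L^2+C-D}).$$

For $q>8E$ and $D>L^2+C+E$ this is at most $N^{-E}$ when $N$ is large, uniformly in the label counts. Summing over the counts proves the lemma. □

## 5. The lower bound for BI-MCNF

### 5.1. The instance

Let $n$ be large, and put $\kappa=nK^j$ and $N=\lceil2^{\varepsilon\kappa}\rceil$. Thus $\kappa=O(\log N)$. All members of $\mathcal S^n$ have the same number $\kappa_1$ of ones. The network has three kinds of nodes:

* $\kappa$ *terminals* $(i,p)$, with $i\in[n]$ and $p\in[K]^j$;
* $N-\kappa_1$ *ordinary sources*, each with supply $1$;
* $N$ *sinks*, each with supply $-1$.

There is an arc with bounds $0$ and $1$ from each terminal and each ordinary source to each sink.

Number the lines of the $n$ copies of $[K]^j$ as $0,1,\dots,njK^{j-1}-1$. For a terminal $v$, let $a_v$ be the sum of $(K+1)^k$ over the numbers $k$ of the lines through $v$. By the choice of $K$,

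$$\sum_va_v=(K+1)^{njK^{j-1}}-1<N .$$

For a $0/1$ vector $S$ on the terminals, the digits of $\langle a,S\rangle$ in base $K+1$ are its line sums. So there is $a^*<N$ such that $\langle a,S\rangle=a^*$ exactly when $S\in\mathcal S^n$.

Following the hardness proof of [8], we encode these weights in supplies close to one half:

$$b(v)=\frac12-\frac{a_v}{4N}\quad\text{for terminals }v,\qquad B=\sum_{v\text{ terminal}}b(v)+\frac{a^*}{2N}.$$

A terminal has imbalance $b(v)$ if it sends nothing, $b(v)+a_v/(2N)$ if it sends one unit, and more than $b(v)+1$ otherwise. Since $a^*/(2N)<1$, an integer flow is feasible exactly when all other nodes are balanced and the terminal outflows form a $0/1$ vector $S$ with $\langle a,S\rangle\le a^*$.

Let $F$ be the face of $P$ on which $\langle a,S\rangle=a^*$. Then $\operatorname{xc}(P)\ge\operatorname{xc}(F)$. The vertices of $F$ are the pairs $(S,\pi)$, where $S\in\mathcal S^n$ and $\pi$ matches the ordinary sources and the terminals selected by $S$ perfectly to the sinks.

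### 5.2. Valid inequalities

Choose integers $n_\ell$, for $\ell\in\mathcal L$, that sum to $N-\kappa_1$ and differ by at most one. Label the ordinary sources uniformly at random, using each label $\ell$ exactly $n_\ell$ times. Independently, label the sinks uniformly at random, with counts

$$n_\ell+h_0(\ell)\ \text{ for }\ell\in\mathcal Z,\qquad n_s-M\ \text{ for }s,\qquad n_t+M\ \text{ for }t .$$

All counts are $N/L+O(\log N)$. By Stirling's formula, this experiment has at least $L^{2N}N^{-O(1)}$ equally likely outcomes.

Call $y\in\mathcal Y^n$ *admissible* if it belongs to a base pair. Such a $y$ gives terminal $(i,p)$ the label $y_i[p]$. Let $c^y$ assign to each arc the cost $\gamma$ of the labels of its ends.

For a vertex $(S,\pi)$ of $F$, count the edges of $\pi$ for each ordered pair of distinct labels. The result is a label flow of the same cost, with displacement $h(S,y)-h_0$. If $(S',y)$ is a base pair, this displacement equals $\sum_iy_i(S_i-S'_i)$, which belongs to $\Lambda$. By Lemma 3.3(b), the inequality

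$$\langle c^y,x\rangle\ge\gamma^* \tag{5.1}$$

is valid for $F$, for every admissible $y$ and every outcome of the labeling.

Call an edge *plain for $y$* if its ends have equal labels, or if it goes from label $s$ to label $t$. If $(S,y)$ is a base pair, then the label counts allow a vertex $(S,\pi)$ with only plain edges. Such a vertex costs $0$, so (5.1) is strict at it.

### 5.3. Reducing a cover of the flows to a cover of the base pairs

Let $\mathcal C_1,\dots,\mathcal C_\rho$ be the sets of Fact 1.1, where $\rho=\operatorname{xc}(F)+1$. They do not depend on the labeling. We may assume $\rho\le2^\kappa$, since otherwise the desired bound holds.

For each $i$ and $S$, we decompose the family $\{\pi:(S,\pi)\in\mathcal C_i\}$ into spread pieces by the greedy procedure of [7,11]. While at least $N!/N^{C-1}$ matchings remain, take an inclusion-maximal edge set $\pi_0$ that is contained in at least a fraction $N^{-(1-\eta)|\pi_0|}$ of them. Remove the matchings that contain $\pi_0$, and call $\pi_0$ a *core of $(i,S)$*.

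Let $k=|\pi_0|$. At most $(N-k)!\le N!(3/N)^k$ matchings contain $\pi_0$. Therefore $(N^\eta/3)^k\le N^{C-1}$, and so $k\le C/\eta=d$ for large $N$.

Delete the nodes of $\pi_0$ from the removed matchings. The resulting family has size at least

$$N^{-(1-\eta)k}\frac{N!}{N^{C-1}}\ge\frac{(N-k)!}{(N-k)^C}.$$

By the maximality of $\pi_0$, it is a spread family in $K_{N-k,N-k}$.

Say that $i$ *covers* $(S,y)$, for an admissible $y$, if (5.1) is strict on all of $\mathcal C_i$ and some core of $(i,S)$ has only edges that are plain for $y$.

**Lemma 5.1.** *For large $n$ there is an outcome of the labeling for which at least half of the base pairs are covered, and no ring pair is covered.*

**Proof.** Fix a base pair $(S,y)$. After drawing the labels, choose $\pi$ uniformly among the perfect matchings for $S$ that have only plain edges. The law of the labels is invariant under permutations of the sinks, so $\pi$ is uniform among all $N!$ matchings.

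The probability that $\pi$ is left over in one of the $\rho$ decompositions for $S$ is at most $\rho/N^{C-1}\le2^{-\kappa}$. By Fact 1.1, some $\mathcal C_i$ contains $(S,\pi)$ and has (5.1) strict throughout. If $\pi$ is not left over, it contains a core of $(i,S)$, and then $i$ covers $(S,y)$. By Markov's inequality, at least half of the base pairs are covered with probability $1-o(1)$.

Now fix an index $i$, a ring pair $(S,y)$ with $y$ admissible, and a core $\pi_0$ of $(i,S)$. Write $h(S,y)=h_0+v_X$, and take $z_X$ from Lemma 3.3(a). Consider an outcome in which all edges of $\pi_0$ are plain. At most $d$ of them go from $s$ to $t$, and $z_X(s,t)=d$. So subtracting these edges from $z_X$ leaves a nonnegative flow $z'$.

Delete the nodes of $\pi_0$. For each pair $\ell\ne\ell'$, change the labels of $z'(\ell,\ell')$ remaining ordinary sources from $\ell$ to $\ell'$, choosing distinct sources by a fixed rule. The remaining ordinary sources and selected terminals now have the same label counts as the remaining sinks, and each count is $N/L+O(\log N)$.

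Suppose that this pair of labelings is not bad for the spread family of $\pi_0$. Then some member of that family joins only equal labels. Adding $\pi_0$ to it gives a vertex in $\mathcal C_i$ whose label flow, under the original labels, is $z_X$. This vertex satisfies (5.1) with equality, so $i$ does not cover $(S,y)$.

Only $O(1)$ nodes were deleted or relabeled. Hence each bad pair arises from at most $N^{O(1)}$ outcomes. By Lemma 4.3, the probability of obtaining a bad pair is at most $N^{O(1)-E}$.

There are $N^{O(1)}$ choices of $(i,S,y,\pi_0)$, because $\kappa=O(\log N)$ and $|\pi_0|\le d$. The constants in these exponents do not depend on $E$. Taking $E$ large shows that, with probability $1-o(1)$, no ring pair is covered. □

Fix such an outcome. Consider a core whose edges at ordinary sources are all plain, a condition that does not involve $y$. Its *signature* lists each of its terminals together with the label of the sink matched to that terminal. All edges of the core are plain for $y$ exactly when $y$ gives these terminals the listed labels. There are at most $(\kappa L+1)^d$ signatures.

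For an index $i$ and a signature $\Sigma$, define two sets:

* $\mathcal A_{i,\Sigma}$ consists of the $S$ for which $(i,S)$ has such a core with signature $\Sigma$;
* $\mathcal B_{i,\Sigma}$ consists of the admissible $y$ that agree with $\Sigma$ and for which (5.1) is strict on $\mathcal C_i$.

The union of the products $\mathcal A_{i,\Sigma}\times\mathcal B_{i,\Sigma}$ is exactly the set of covered pairs. So none of these products contains a ring pair, and together they contain at least half of the base pairs. Lemma 4.1 and (4.2) give

$$\rho\,(\kappa L+1)^d\,Q^{\varepsilon n}|\mathcal Y|^n\ge\tfrac12\,Q^n|\mathcal Y|^n(n+1)^{-L}.$$

By (4.1), $\rho\ge2^{(1-\varepsilon)^2\kappa}/\kappa^{O(1)}$. Thus $\operatorname{xc}(P)\ge2^{(1-2\varepsilon)\kappa}$ for large $n$.

The network has between $2N$ and $2N+\kappa$ nodes, and the supplies and the budget are multiples of $1/(4N)$. To obtain values of $\kappa$ that are not multiples of $K^j$, add fewer than $K^j$ isolated nodes with supply $1/2$, and raise $B$ by $1/2$ for each. This leaves $P$ unchanged. Running the construction with $\varepsilon/3$ in place of $\varepsilon$ proves our main result.

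**Theorem 5.2.** *For every $\varepsilon>0$ and all sufficiently large $\kappa$, there is an instance of* BI-MCNF *with $\kappa$ fractional supplies and $|V|\le2^{\varepsilon\kappa}$ such that*

$$\operatorname{xc}(P)\ge2^{(1-\varepsilon)\kappa}.$$

*The network is bipartite with unit capacities, and the supplies and the budget have a common denominator of at most $2|V|$. In particular, there is no $c<2$ for which $\operatorname{xc}(P)$ is always bounded by $c^\kappa$ times a fixed polynomial in the input size.*

Finally, consider a mixed-binary formulation of size at most $|V|^c$ with $k$ binary variables. Fixing these variables in all possible ways and applying (2.2) gives $\operatorname{xc}(P)\le2^k(|V|^c+1)$. Theorem 5.2, applied with $\varepsilon/(c+2)$, then shows that the number of binary variables in Theorem 2.1 is also asymptotically optimal.

**Corollary 5.3.** *For all constants $c,\varepsilon>0$ and all sufficiently large $\kappa$, there is an instance with $\kappa$ fractional supplies for which every mixed-binary formulation of size at most $|V|^c$ has at least $(1-\varepsilon)\kappa$ binary variables.*
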